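\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Exact Cost of Learning the Design\\ in Adaptive Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-sample inference for the average treatment effect when the assignment policy is learned during the experiment, subjects have covariates, and outcomes have only finite variances. We construct a design that combines $N$ arbitrary candidate policies, together with a confidence sequence for the effect. If the candidates' assignment probabilities differ by at most a factor of two, we obtain at every sample size the Catoni-type width bound of the best candidate, with $\log(2/\alpha)$ replaced by $\log(2N/\alpha)$. No policy needs to converge. The factor of two is sharp. For any number of arms and any convex constraint on the assignment probabilities, we give a formula for the minimax interval width at high confidence in models with many strata. For two arms truncated to $[1/k,1-1/k]$, learning the design multiplies the semiparametric variance bound by $\max\{1,\frac32(1-\frac1k)\}$. Learning is therefore free exactly when $k\le3$, and a design truncated at $k=3$ is minimax optimal among all adaptive designs. For bounded outcomes, an explicit truncation schedule gives a Bernstein bound for the best untruncated candidate, with no overlap constant.
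\end{abstract}

\section{Introduction}

An A/B test is more precise when it sends more subjects to the arm with noisier outcomes. Which arm is noisier may depend on the subject and is seldom known in advance, so adaptive experiments learn the assignment policy from the data. Such experiments are also monitored as they run. The appropriate summary is then a \emph{confidence sequence} (CS), a sequence of intervals $C_T$ for the effect $\theta_0$ satisfying
\[
\mathbb P(\theta_0\in C_T\text{ for all }T\ge1)\ge1-\alpha .
\]
A confidence interval (CI) makes this promise at one planned $T$ only. We ask whether an experiment that learns its policy can report intervals as narrow as one that was given the best policy at the outset.

Consider a retailer comparing two promotions. In some customer segment, one promotion has produced almost constant revenue, so a variance-minimizing policy nearly stops assigning it. That promotion might also trigger rare, very large purchases, none of which has been seen yet. A valid interval must allow for them, and the allowance grows as the arm is sampled less. The usual protection is to truncate assignment probabilities to $[1/k,1-1/k]$, which raises the question of how to choose $k$.

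\citet{hahn} identified the policy that minimizes the semiparametric variance bound, and \citet{armstrong} and \citet{li} extended the bound to general sequential designs. \citet{kato} attained it asymptotically with the adaptive augmented inverse-probability weighted (A2IPW) estimator. Our starting point is \citet{cook}, who studied this estimator without bounded outcomes and derived finite-sample CSs for bounded ones. They left two questions open. Their truncation level may grow only at a rate determined by unobservable estimation errors. They also found that truncating the asymptotically optimal policy can shorten finite-sample intervals, and asked how to optimize a policy for inference at finite times.

Most finite-sample theory for adaptive allocation bounds the excess variance, or Neyman regret \citep{dai,zhao,neopane1,neopane2,noarov,chen}. It relies on bounded outcomes or fourth moments. \citet{cai} showed that estimated allocations can do badly when tails are heavy. Under a variance bound alone, sharp CIs are available for a given sampling distribution \citep{catoni,ramdas}, as are CSs \citep{wang}. It is not evident how to choose the sampling distribution in that model, because variances cannot be estimated uniformly well.

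Our design does not estimate variances. It combines Catoni's quadratic supermartingales with a potential argument of the kind introduced by \citet{vovk}. Related curvature arguments were used for importance sampling with bounded losses by \citet{borsos}. The new ingredient is an inequality (Lemma~\ref{lem:mix}) that controls the two ends of the interval jointly and holds for outcomes of any size. Our contributions are:
\begin{itemize}
\item \textbf{An anytime-valid oracle inequality.} Among $N$ policies that lie within a factor of two of each other, we match the best one at an additive cost of $\log N$ in the confidence term (Theorem~\ref{thm:oracle}). The context space and the candidates are otherwise arbitrary.
\item \textbf{The exact cost of learning.} We determine the minimax width for every convex constraint on the assignment probabilities (Theorem~\ref{thm:minimax}). The lower bound covers all designs and all CIs, and a CS attains it.
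\item \textbf{Rules for truncation.} With two arms and finite variances, $k=3$ is minimax optimal. With outcomes in $[0,1]$, one can take $k$ to be the reciprocal of the bet size (Corollary~\ref{cor:bounded}). Neither rule involves a convergence rate.
\end{itemize}

\section{Problem Setting and Fixed-Time Inference}

\subsection{Experimental Process}

There are $K\ge2$ arms, indexed by $\mathcal A=\{0,\dots,K-1\}$. The vectors $(X_t,(Y_t(a))_{a\in\mathcal A})$ of contexts and potential outcomes are iid from a law $P$ with $\E Y(a)^2<\infty$. At time $t$ the experimenter sees $X_t$, draws $A_t\sim\pi_t(\cdot\mid X_t)$, and observes $Y_t=Y_t(A_t)$. The policy $\pi_t$ is \emph{predictable}, meaning that it is determined by the history $\Omega_{t-1}$. A \emph{design} is a sequence of such policies.

Write $f(a,x)$ and $v(a,x)$ for the mean and variance of $Y(a)$ given $X=x$. We assume $|f|\le B$ for a known $B$ and put $D=2KB$. The outcomes and $v$ may be unbounded. The target is
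\[
\theta_0=\E\,\theta_0(X),\qquad \theta_0(x)=\sum_a f(a,x).
\]
Known coefficients can be absorbed into the outcomes. In particular, the average treatment effect is the case $K=2$ with the sign of the control outcome reversed. The semiparametric variance bound under a fixed policy $\pi$ is
\[
V(\pi)=\E\sum_a\frac{v(a,X)}{\pi(a\mid X)}+\Var\,\theta_0(X),\qquad\text{with }0/0=0 .
\]

\subsection{The Design and the Estimator}\label{sec:design}

\paragraph{Inputs:} The analyst supplies strictly positive predictable candidate policies $\pi_t^1,\dots,\pi_t^N$, positive prior weights $q_j$ summing to one, predictable bet sizes $\lambda_t>0$, and regression estimates $\hat f_{t-1}$ built from $\Omega_{t-1}$ with $|\hat f_{t-1}|\le B$. A candidate may itself be the output of a learning algorithm.

\paragraph{Adaptive design:} Each candidate has two scores, starting at $S^\pm_{0,j}=0$. At time $t$, set
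\begin{equation}\label{eq:design}
q^\pm_{t,j}=\frac{q_j\exp(-S^\pm_{t-1,j})}{\sum_i q_i\exp(-S^\pm_{t-1,i})},
\qquad
\pi_t=\sum_j\frac{q^+_{t,j}+q^-_{t,j}}2\,\pi_t^j .
\end{equation}
After observing the subject, compute
\[
p_t=\pi_t(A_t\mid X_t),\qquad g_t=\sum_a\hat f_{t-1}(a,X_t),\qquad
y_t=\lambda_t\,\frac{Y_t-\hat f_{t-1}(A_t,X_t)}{p_t},
\]
and update
\[
F^\pm_{t,j}=1\pm y_t+\frac{p_t\,y_t^2}{2\pi_t^j(A_t\mid X_t)},\qquad
S^\pm_{t,j}=S^\pm_{t-1,j}+\log F^\pm_{t,j}.
\]
The quadratic term is importance weighted. Its expectation reflects the variance that candidate $j$ would have produced, whichever policy was used. The scores $S^+$ and $S^-$ measure the evidence that $\theta_0$ is large or small, on the presumption that candidate $j$ has low variance. The least convincing scores determine the ends of our interval, so \eqref{eq:design} gives those candidates the most weight.

\paragraph{Adaptive estimator:} Let $\Lambda_T=\sum_{t\le T}\lambda_t$ and define
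\[
H_t^\pm=\sum_j\frac{q^\pm_{t,j}}{F^\pm_{t,j}},\qquad
\psi_t=\frac12\log\frac{H_t^-}{H_t^+},\qquad
\hat\theta_T=\frac1{\Lambda_T}\sum_{t\le T}(\lambda_tg_t+\psi_t).
\]
Replacing $\psi_t$ by $y_t$ gives the $\lambda$-weighted A2IPW estimator. With one candidate, $\psi_t$ is one of Catoni's influence functions applied to $y_t$.

\subsection{Fixed-Time Confidence Intervals}

Let $W$ be a closed convex set of probability vectors on $\mathcal A$, and suppose that $u_a=\max_{w\in W}w_a$ is positive for every $a$. Define
\begin{equation}\label{eq:rho}
\rho(W)=\max_{w\in W}\ \sum_a\max\{w_a,\ u_a/2\}.
\end{equation}
Then $\rho(W)\ge1$, with equality if and only if no coordinate varies over $W$ by more than a factor of two.

Let $\Pi$ be a class of $W$-valued policies and $\mathcal F$ a class of regression functions bounded by $B$. We consider the model
\[
\mathcal P=\{P:\ f\in\mathcal F,\ \ V(\pi)\le\sigma^2\text{ for some }\pi\in\Pi\}.
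\]
The analyst knows that some policy achieves variance $\sigma^2$, but does not know which one. Some restriction on the tails is needed for informative CIs to exist \citep{bahadur}. The set $W$ constrains only the benchmark, and the experiment may use any design.

Call $(\Pi,\mathcal F)$ \emph{$J$-rich} if there are $J$ contexts on which $\Pi$ realizes every $W$-valued policy and $\mathcal F$ realizes every regression function bounded by $B$. Unrestricted classes on $J$ strata are $J$-rich. So are Lipschitz classes on $[0,1]^d$ with large enough Lipschitz constants.

Put $L=\log(1/\alpha)$ and $\omega_T=\sigma\sqrt{2L/T}$. As $\alpha\to0$, this is the first-order half-width of a Wald interval with variance $\sigma^2$.

\begin{theorem}[Exact Cost of Learning the Design]\label{thm:minimax}
Fix $K,W,B$ and $\sigma>0$. Let $T\to\infty$ and $\alpha\to0$ with $L=o(T)$. The classes $\Pi$ and $\mathcal F$ may depend on $T$.
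\begin{enumerate}
\item[(a)] Suppose that, for every fixed $\epsilon>0$, both classes have supremum-norm $\epsilon$-nets of size $e^{o(L)}$. Then there is a design of the form \eqref{eq:design} and a $(1-\alpha)$-CS, valid for every $P\in\mathcal P$, whose half-width at time $T$ is surely at most $(\sqrt{\rho(W)}+o(1))\,\omega_T$.
\item[(b)] Suppose that $(\Pi,\mathcal F)$ is $J$-rich for a fixed $J\ge K$, and let
\[
0<\rho'<\max\Big\{1,\ \frac{\rho(W)}{1+\sqrt{K/J}}\Big\}.
\]
There is a law $P^0\in\mathcal P$ with the following property. Under any design, every CI at time $T$ with coverage at least $1-\alpha$ throughout $\mathcal P$ has half-width at least $\sqrt{\rho'}\,\omega_T$, with $P^0$-probability tending to one.
\end{enumerate}
In particular, for unrestricted classes on $J$ strata with $J\to\infty$ and $J=o(L)$, the minimax half-width is $(1+o(1))\sqrt{2\rho(W)\sigma^2L/T}$.
\end{theorem}

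The proof is in Appendix~\ref{app:minimax}. The one-half in \eqref{eq:rho} has a simple source. In $n$ observations, ordinary noise of variance $s^2$ can conceal a mean shift of $s\sqrt{2L/n}$. An outcome of probability $L/n$ goes unobserved with probability about $\alpha$, and if it contributes variance $s^2$ it shifts the mean by $s\sqrt{L/n}$. An arm that looks quiet therefore still needs half of the sample it would receive if it were noisy. Part (a) shows that this precaution is also sufficient, whatever the tails look like and whenever extreme outcomes arrive.

\section{Anytime-Valid Inference with a Learned Design}

The quality of candidate $j$ at time $t$ is measured by
\[
U_{t,j}=V(\pi^j_t)+\int\sum_a\frac{(\hat f_{t-1}(a,x)-f(a,x))^2}{\pi_t^j(a\mid x)}\,dP_X(x),
\]
its variance bound plus the error of the current regression estimate.

\subsection{An Oracle Inequality and a Confidence Sequence}

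\begin{theorem}[Design Aggregation]\label{thm:oracle}
Run the design of Section~\ref{sec:design}. Suppose that one of the following holds for all $t,a,x,j,j'$:
\[
\text{(i) }\ \pi_t^j(a\mid x)\le2\pi_t^{j'}(a\mid x),
\qquad\text{or}\qquad
\text{(ii) }\ |Y_t(a)|\le B\ \text{ and }\ \pi_t^j(a\mid x)\ge2B\lambda_t .
\]
\begin{enumerate}
\item[(a)] For each $j$, with probability at least $1-\alpha$, simultaneously for all $T$,
\[
|\hat\theta_T-\theta_0|\le\frac1{\Lambda_T}\Big(\log\frac2{\alpha q_j}+\frac12\sum_{t\le T}e^{D\lambda_t}\lambda_t^2U_{t,j}\Big).
\]
\item[(b)] Let $\sigma_t^2$ be predictable, and suppose that some fixed but unknown $j$ satisfies $U_{t,j}\le\sigma_t^2$ for all $t$. Put $G_T=\sum_{t\le T}\lambda_tg_t$ and $b_T=\log(2/\alpha)+\frac12\sum_{t\le T}e^{D\lambda_t}\lambda_t^2\sigma_t^2$. Then
\[
C_T=\Big[\frac{G_T+\min_iS^+_{T,i}-b_T}{\Lambda_T},\ \frac{G_T-\min_iS^-_{T,i}+b_T}{\Lambda_T}\Big]
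\]
is a $(1-\alpha)$-CS for $\theta_0$. When nonempty, $C_T$ has half-width $(b_T+\Gamma_T)/\Lambda_T$, where on every sample path
\[
\Gamma_T:=-\tfrac12\big(\min_iS^+_{T,i}+\min_iS^-_{T,i}\big)\le\max_i\log(1/q_i).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. For $N=1$, this is a Catoni-type bound for an experiment run with a single policy. For general $N$ and a uniform prior, the only change is the added $\log N$. There is no burn-in period and no dependence on higher moments. Part (a) requires no knowledge of the variances, although the best choice of $\lambda_t$ depends on them.

\begin{remark}
The proof of (a) also covers fixed sequences of contexts and potential outcomes. The target becomes $\Lambda_T^{-1}\sum_{t\le T}\lambda_t\sum_aY_t(a)$, the quantity $U_{t,j}$ becomes $\sum_a(Y_t(a)-\hat f_{t-1}(a,X_t))^2/\pi_t^j(a\mid X_t)$, and the factor $e^{D\lambda_t}$ disappears. To see this, apply $1+z\le e^z$ directly to \eqref{eq:condmean} below. Under (i), no assumption on the outcomes is needed.
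\end{remark}

\subsection{Bounded Outcomes}

Condition (ii) lets us compete with policies that come arbitrarily close to zero.

\begin{corollary}[Bernstein Bound for the Best Policy]\label{cor:bounded}
Suppose $|Y(a)|\le B$. Take any $N$ predictable policies, one of which satisfies $U_{t,j}\le\sigma^2$ for all $t$. Fix $T$, and put $\ell=\log(2N/\alpha)$ and $\lambda=(2D+\sigma\sqrt{T/(2\ell)})^{-1}$. Run the design with $\lambda_t=\lambda$, a uniform prior, and the candidates $(1-D\lambda)\pi_t^j+2B\lambda$. With $\sigma_t^2=\sigma^2/(1-D\lambda)$, the intervals of Theorem~\ref{thm:oracle} form a $(1-\alpha)$-CS whose half-width at time $T$ is at most
\[
\sigma\sqrt{\frac{2\ell}T}+\frac{4KB\ell}T .
\]
\end{corollary}

The proof is in Appendix~\ref{app:rest}. For two arms with outcomes in $[0,1]$, centering gives $B=1/2$. The probability floor then equals the bet size, so $k=1/\lambda$.

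\subsection{Fixed Confidence Levels}

At $\alpha=0.05$, an added $\log N$ is not negligible. It is a worst-case charge, and it can be nearly avoided when a preferred candidate, such as a truncated plug-in policy, does learn the best allocation.

\begin{proposition}\label{prop:fixed}
Fix $P$, $\alpha$, $N$ and the prior. Assume (i), with all candidates bounded below by a constant $p_0>0$, and let $\lambda_t=\lambda/\sqrt T$ for a constant $\lambda$. If $T^{-1}\sum_{t\le T}(U_{t,1}-U_{t,j})\le o_{\mathbb P}(1)$ for every $j$, then $\Gamma_T\le\log(1/q_1)+o_{\mathbb P}(1)$.
\end{proposition}

The proof is in Appendix~\ref{app:rest}. Taking $q_1$ close to one makes the charge small, and Theorem~\ref{thm:oracle} continues to hold if the preferred candidate fails.

\section{Effect of Truncation and of the Variance Bound}

\subsection{Choosing the Truncation Level}

For two arms, let $W_k$ allow probabilities in $[1/k,1-1/k]$, where $2\le k\le\infty$. The maximum in \eqref{eq:rho} is attained at an endpoint, so
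\[
\rho(W_k)=\max\Big\{1,\ \frac32\Big(1-\frac1k\Big)\Big\}.
\]
For $k\le3$, the best truncated policy can be matched to first order. For $k>3$ and sufficiently many strata, it cannot. For every $k\ge3$, the upper bound in Theorem~\ref{thm:minimax} is attained by truncating the candidates to $[1/3,2/3]$ and then aggregating them. This includes $k=\infty$, where the benchmark is the efficiency bound of \citet{hahn}. With $K$ arms and a floor of $1/k$, the same calculation gives the threshold $k=K+1$.

For comparison, a fixed policy $\pi$ cannot guarantee a variance ratio below $\sum_au_a$, since $\max_au_a/\pi(a\mid x)\ge\sum_au_a$ at every $x$. For $W_3$ this ratio is $4/3$, so learning the design removes the entire loss.

\subsection{Dependence on the Variance Bound}

Our bet size is tuned to $\sigma$. For the mean of an iid sample, \citet{lee} showed that a point estimator can attain Catoni's constant without such tuning. The corresponding statement is false for adaptive experiments with contexts.

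\begin{proposition}\label{prop:scale}
Let $K=2$ and $3\le k\le\infty$, and let $V_k(P)$ be the infimum of $V(\pi)$ over $W_k$-valued policies. There exist $\epsilon>0$ and $J$ such that, as $\alpha\to0$ with $L=o(T)$, no sequence of designs and estimators satisfies
\[
\mathbb P\Big(|\hat\theta_T-\theta_0|\le(1+\epsilon)\sqrt{2\rho(W_k)V_k(P)L/T}\Big)\ge1-\alpha
\]
for all laws $P$ on $J$ strata with finite variances and $|f|\le B$.
\end{proposition}

The proof is in Appendix~\ref{app:scale}. It gives only a very small $\epsilon$.

\section{Conclusion}

Under finite variances, an experiment can learn its design at no first-order cost in interval width as long as the competing assignment probabilities differ by at most a factor of two. Beyond that range, the cost is given by \eqref{eq:rho}. One explicit rule attains these limits and permits continuous monitoring.

Coverage and the oracle inequality hold at every $T$ and $\alpha$, but we have proved optimality only as $\alpha\to0$ and at one planned time. We do not know whether a single design is optimal at all times simultaneously. The exact constant for point estimation without a variance bound also remains open for experiments with contexts.

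\appendix

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{Proof Outline}

For (a), we move a net of $\Pi$ into a band of ratio two, which inflates variances by at most $\rho=\rho(W)$. We then control the regression error and apply Theorem~\ref{thm:oracle}, whose proof does not use this appendix. For (b), we use rare-outcome alternatives, a standard device in heavy-tailed mean estimation \citep{catoni,devroye}. We place them in unknown strata and scale them so that every arm is equally informative, which leaves the design nothing to exploit.

\subsection{Upper Bound}

\paragraph{Candidates.} Fix $\epsilon>0$ and an $\epsilon$-net $\pi^1,\dots,\pi^N$ contained in $\Pi$. At each context, let $d^j_a=\max\{\pi^j(a\mid x),u_a/2\}$. Since $\sum_ad^j_a\le\rho\le\sum_au_a$, there is an $s=s_j(x)\in[0,1]$ for which
\[
\tilde\pi^j(a\mid x)=\big(d_a^j+s(u_a-d_a^j)\big)/\rho
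\]
sums to one over $a$. We use only the bounds $d^j_a/\rho\le\tilde\pi^j(a\mid x)\le u_a/\rho$. For $W_k$ with $k\ge3$, truncation to $[1/3,2/3]$ also satisfies these bounds.

Let $u_*=\min_au_a$ and $p_0=u_*/(2\rho)$. The policies $\tilde\pi^j$ satisfy (i) and are at least $p_0$. Given $P\in\mathcal P$, choose $\pi\in\Pi$ with $V(\pi)\le\sigma^2$, and choose $\pi^j$ within $\epsilon$ of it. Then $\pi(a\mid x)\le(1+2\epsilon/u_*)d_a^j$, so
\begin{equation}\label{eq:lift}
V(\tilde\pi^j)\le\rho(1+2\epsilon/u_*)\sigma^2 .
\end{equation}

\paragraph{Regression.} Write $\|h\|^2=\sum_a\E\,h(a,X)^2$. Take an $\epsilon$-net $f^1,\dots,f^M$ contained in $\mathcal F$, and define
\[
\xi_{s,i}=\big(f^i(A_s,X_s)^2-2f^i(A_s,X_s)Y_s\big)/p_s .
\]
Given $\Omega_{s-1}$, this variable has mean $\mu_i=\|f^i-f\|^2-\|f\|^2$. Because $\E Y(a)^2\le\sigma^2+B^2$, its conditional second moment is at most $C=K(2B^4+8B^2(\sigma^2+B^2))/p_0$.

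Catoni's function $\phi(z)=\mathrm{sign}(z)\log(1+|z|+z^2/2)$ satisfies $e^{\pm\phi(z)}\le1\pm z+z^2/2$. Hence, for any $\eta>0$,
\[
\E\exp\Big(\pm\sum_{s\le t}\big(\phi(\eta\xi_{s,i})-\eta\mu_i\big)\Big)\le e^{t\eta^2C/2}.
\]
Put $\ell_t=\log(4Mt(t+1)/\alpha)$, $\eta_t=\sqrt{2\ell_t/(Ct)}$ and $\hat\mu_{t,i}=(t\eta_t)^{-1}\sum_{s\le t}\phi(\eta_t\xi_{s,i})$. By Markov's inequality and a union bound, with probability at least $1-\alpha/2$ we have $|\hat\mu_{t,i}-\mu_i|\le\sqrt{2C\ell_t/t}$ for all $t$ and $i$. Let $\hat f_t$ be the member of the net minimizing $\hat\mu_{t,i}$, and let $\hat f_0=0$. On this event,
\begin{equation}\label{eq:reg}
\|\hat f_t-f\|^2\le e_t\ \text{ for all }t,\qquad\text{where } e_0=KB^2,\quad e_t=K\epsilon^2+2\sqrt{2C\ell_t/t}.
\end{equation}

\paragraph{Width.} Apply Theorem~\ref{thm:oracle}(a) at level $\alpha/2$, with a uniform prior and $\lambda_t=\lambda=\sqrt{2L/(\rho\sigma^2T)}$. On the event \eqref{eq:reg}, the index $j$ in \eqref{eq:lift} satisfies
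\[
U_{t,j}\le\sigma_t^2:=\rho(1+2\epsilon/u_*)\sigma^2+e_{t-1}/p_0 .
\]
Replacing $U_{t,j}$ by the known number $\sigma_t^2$ therefore gives a $(1-\alpha)$-CS. Since $\ell_T=o(T)$, we have $T^{-1}\sum_{t<T}e_t\le K\epsilon^2+o(1)$. The half-width at time $T$ is
\[
\frac{L+\log(4N)}{\lambda T}+\frac{\lambda e^{D\lambda}}{2T}\sum_{t\le T}\sigma_t^2
\le\big(1+O(\epsilon)+o(1)\big)\sqrt\rho\,\omega_T .
\]
Letting $\epsilon$ decrease to zero sufficiently slowly proves (a).

\subsection{Lower Bound}\label{app:lower}

\paragraph{The laws.} Let $w$ attain the maximum in \eqref{eq:rho}, and put $\mathcal A_1=\{a:w_a\ge u_a/2\}$, so that
\[
\rho=\sum_{a\in\mathcal A_1}w_a+\sum_{b\notin\mathcal A_1}u_b/2 .
\]
Fix $\eta\in(0,1)$ and set
\[
r=\sqrt{K/J},\qquad\kappa^2=\frac{(1-\eta)L}T,\qquad\beta^2=\frac{(1-\eta)\sigma^2}{(1+r)\rho}.
\]
Let $X$ be uniform on the $J$ contexts from the definition of richness, labeled $x_i$ with $i\in\mathbb Z/J\mathbb Z$. For $a\in\mathcal A_1$, let $Y(a)=\beta w_aZ$, where $Z\in\{-1,1\}$ is independent of $X$.
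\begin{itemize}
\item Under $P^0$, $\E Z=0$ and $Y(b)=0$ for $b\notin\mathcal A_1$.
\item Under $P^{\pm,i}$, $\E Z=\pm\sqrt2\kappa$. For $b\notin\mathcal A_1$, given $X=x_{i+b}$, the outcome $Y(b)$ equals $\pm\beta u_b/(\sqrt2\kappa)$ with probability $J\kappa^2$. In all other cases it is zero.
\end{itemize}
Under $P^{\pm,i}$ the target equals $\pm\Delta$, where
\[
\Delta=\sqrt2\kappa\beta\rho=(1-\eta)\sqrt{\rho/(1+r)}\;\omega_T .
\]

\paragraph{Membership in the model.} The constant policy $w$ shows that $P^0\in\mathcal P$. For $P^{\pm,i}$, choose $w^{(b)}\in W$ with $w^{(b)}_b=u_b$. Let $\pi$ equal $(w^{(b)}+rw)/(1+r)$ at $x_{i+b}$ for each $b\notin\mathcal A_1$, and let it equal $w$ at the other contexts. The contexts $x_{i+b}$ are distinct because $J\ge K$.

An arm $a\in\mathcal A_1$ contributes at most $\beta^2w_a(1+K/(Jr))=(1+r)\beta^2w_a$ to $V(\pi)$. An arm $b\notin\mathcal A_1$ has $\E\,v(b,X)\le\beta^2u_b^2/2$, so it contributes at most $(1+r)\beta^2u_b/2$. All conditional means are $O(\kappa)=o(1)$. Thus $V(\pi)\le(1-\eta)\sigma^2+o(1)$, and $P^{\pm,i}\in\mathcal P$ for large $T$.

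\paragraph{Change of measure.} Let $T'$ count the assignments to $\mathcal A_1$, and let $\Sigma$ be the sum of the signs $Z$ observed at those times. Let $T_{b,i}$ count the assignments to arm $b$ at context $x_i$. The assignment probabilities cancel from likelihood ratios. On the support of $P^0$, the log likelihood ratio of $P^{\pm,i}$ to $P^0$ is therefore
\[
\pm\Sigma\,\mathrm{artanh}(\sqrt2\kappa)+\frac{T'}2\log(1-2\kappa^2)+\sum_{b\notin\mathcal A_1}T_{b,i+b}\log(1-J\kappa^2).
\]
Averaging over $i$ shows that some $i$ has $\sum_{b\notin\mathcal A_1}T_{b,i+b}\le(T-T')/J$. Under $P^0$, $\Sigma$ is a sum of martingale differences and has variance at most $T$. Hence the event $\mathcal E=\{|\Sigma|\le L^{1/4}\sqrt T\}$ has probability tending to one. On $\mathcal E$, for either sign, the largest of the $J$ log likelihood ratios is at least
\[
-O(L^{3/4})-(1+o(1))\kappa^2T=-(1-\eta+o(1))L .
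\]
If the interval $I$ is valid throughout $\mathcal P$, then for either sign
\[
P^0(\pm\Delta\notin I,\ \mathcal E)\le e^{(1-\eta+o(1))L}\sum_iP^{\pm,i}(\pm\Delta\notin I)\le Je^{-(\eta-o(1))L}\to0 .
\]
So $I$ contains both $-\Delta$ and $\Delta$ with probability tending to one. Taking $\eta$ small proves (b) for $\rho'<\rho/(1+r)$.

For $\rho'<1$, repeat the argument with a strictly positive $w\in W$, with $\mathcal A_1=\mathcal A$, and with $(\rho,r)$ replaced by $(1,0)$. Such a $w$ exists by convexity.

Finally, unrestricted classes on $J$ strata have $\epsilon$-nets of size $e^{O(J)}$ for each fixed $\epsilon$. If $J\to\infty$, they are eventually $J'$-rich for every fixed $J'$. This gives the last assertion of the theorem. \qed

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\subsection{A Two-Sided Aggregation Inequality}

\begin{lemma}\label{lem:mix}
Let $m$ and $m'$ be positive random variables with finitely many values. Let $p=(\E m+\E m')/2$ and $y\in\mathbb R$. Suppose that $|y|\le1$, or that $m$ and $m'$ take values in a common interval $[c,2c]$. Then the denominators below are almost surely positive, and
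\[
\E\Big[\frac1{1+y+py^2/(2m)}\Big]\cdot\E\Big[\frac1{1-y+py^2/(2m')}\Big]\le1 .
\]
\end{lemma}

\begin{proof}
Expanding the product shows that, for $s\in(0,1)$,
\begin{equation}\label{eq:basic}
\Big(1+y+\frac{y^2}{4s}\Big)\Big(1-y+\frac{y^2}{4(1-s)}\Big)=1+\frac{y^2(2s-1+y/2)^2}{4s(1-s)}\ge1 .
\end{equation}
The case $y=0$ is trivial, and by symmetry we may take $y>0$. Put $a=\E m$, $b=\E m'$ and
\[
\varphi_\pm(z)=\frac1{1\pm y+py^2/(2z)}=\frac z{(1\pm y)z+py^2/2}.
\]
The function $\varphi_+$ is positive and concave on $z>0$, so $\E\varphi_+(m)\le\varphi_+(a)$. It remains to show that
\begin{equation}\label{eq:goal}
\E\varphi_-(m')\le1+y+\frac{py^2}{2a}.
\end{equation}

If $y\le1$, then $\varphi_-$ is also positive and concave, so $\E\varphi_-(m')\le\varphi_-(b)$. Now \eqref{eq:basic} with $s=a/(a+b)$ gives \eqref{eq:goal}.

Suppose $y>1$, and rescale $m,m',p$ so that $c=1$. If $p=1$, then $m=m'=1$ almost surely, and \eqref{eq:basic} with $s=1/2$ applies. Otherwise $p>1$, and for $z\in[1,2]$ we have $1-y+py^2/(2z)>(1-y/2)^2\ge0$. Thus $\varphi_-$ is positive on $[1,2]$, and it is convex there because $1-y<0$. Its endpoint values satisfy
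\[
\varphi_-(1)\le1+y,\qquad\varphi_-(2)\le1+y+\frac{py^2}{4(p-1)}.
\]
The first bound holds because $(1+y)(1-y+py^2/2)=1-y^2+(1+y)py^2/2\ge1$. The second is \eqref{eq:basic} with $s=1-1/p$. Bounding $\varphi_-$ by its chord gives
\[
\E\varphi_-(m')\le(2-b)\varphi_-(1)+(b-1)\varphi_-(2)\le1+y+\frac{py^2}2\cdot\frac{b-1}{a+b-2}.
\]
The inequality $(b-1)/(a+b-2)\le1/a$ is equivalent to $(a-1)(2-b)\ge0$, which holds. This proves \eqref{eq:goal}.
\end{proof}

\subsection{A Pathwise Bound}

At time $t$, apply Lemma~\ref{lem:mix} with $y=y_t$. Let $m$ and $m'$ take the values $\pi_t^j(A_t\mid X_t)$ with probabilities $q^+_{t,j}$ and $q^-_{t,j}$, respectively. By \eqref{eq:design}, $p=p_t$. Condition (i) gives a common interval $[c,2c]$, and condition (ii) gives $|y_t|\le1$. By induction on $t$, all weights and all factors $F^\pm_{t,j}$ are positive, and $H_t^+H_t^-\le1$.

It follows that $\pm\psi_t\le-\log H_t^\pm$. The definition of the weights gives the telescoping identity
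\[
\prod_{t\le T}H_t^\pm=\sum_iq_i\exp(-S^\pm_{T,i}).
\]
Keeping a single term of this sum, we obtain for every $j$ and $T$
\begin{equation}\label{eq:path}
\pm\sum_{t\le T}\psi_t\le S^\pm_{T,j}+\log(1/q_j).
\end{equation}
Adding the two inequalities, each at its own minimizing index, gives the bound on $\Gamma_T$.

\subsection{Test Supermartingales}

Fix $j$, and condition on $\Omega_{t-1}$ throughout. Put
\[
R(x)=\sum_a\frac{v(a,x)+(\hat f_{t-1}(a,x)-f(a,x))^2}{\pi_t^j(a\mid x)},
\]
so that $U_{t,j}=\E R(X_t)+\Var\,\theta_0(X)$. Averaging over $A_t$ and $Y_t$ gives
\begin{equation}\label{eq:condmean}
\E[F^\pm_{t,j}\mid X_t]=1\pm\lambda_t(\theta_0(X_t)-g_t)+\tfrac12\lambda_t^2R(X_t).
\end{equation}
Both $|g_t-\theta_0|$ and $|\theta_0(X_t)-\theta_0|$ are at most $D$. Using $1+z\le e^z\le1+z+e^{|z|}z^2/2$, we get
\begin{align*}
\E\big[e^{\pm\lambda_t(g_t-\theta_0)}F^\pm_{t,j}\big]
&\le\E\,e^{\pm\lambda_t(\theta_0(X_t)-\theta_0)}+\tfrac12e^{D\lambda_t}\lambda_t^2\,\E R(X_t)\\
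&\le1+\tfrac12e^{D\lambda_t}\lambda_t^2U_{t,j}.
\end{align*}
Consequently, with the convention $e^{-\infty}=0$, the two processes
\[
\exp\Big(\pm(G_T-\theta_0\Lambda_T)+S^\pm_{T,j}-\frac12\sum_{t\le T}e^{D\lambda_t}\lambda_t^2U_{t,j}\Big)
\]
are nonnegative supermartingales starting at one. By the inequality of \citet{ville}, each of them ever reaches $2/\alpha$ with probability at most $\alpha/2$. So, with probability at least $1-\alpha$, for all $T$ and both signs,
\begin{equation}\label{eq:ville}
\pm(G_T-\theta_0\Lambda_T)+S^\pm_{T,j}\le\log\frac2\alpha+\frac12\sum_{t\le T}e^{D\lambda_t}\lambda_t^2U_{t,j}.
\end{equation}
Combining \eqref{eq:path} and \eqref{eq:ville} proves (a). Under the assumption of (b), the right side of \eqref{eq:ville} is at most $b_T$. Since $S^\pm_{T,j}\ge\min_iS^\pm_{T,i}$, it follows that $\theta_0\in C_T$ for all $T$. \qed

\section{Proofs of Corollary~\ref{cor:bounded} and Proposition~\ref{prop:fixed}}\label{app:rest}

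\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
The modified candidates sum to one and satisfy (ii). The modification multiplies $U_{t,j}$ by at most $1/(1-D\lambda)$, so Theorem~\ref{thm:oracle}(b) applies. Since $e^{D\lambda}/(1-D\lambda)\le1/(1-2D\lambda)$, the half-width at time $T$ is at most
\[
\frac\ell{\lambda T}+\frac{\lambda\sigma^2}{2(1-2D\lambda)}=\sigma\sqrt{\frac{2\ell}T}+\frac{2D\ell}T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
We have $|y_t|\le\lambda\zeta_t/\sqrt T$, where the variables $\zeta_t=(B+\sum_a|Y_t(a)|)/p_0$ are iid and square integrable. Hence $\max_{t\le T}|y_t|=o_{\mathbb P}(1)$ and $\sum_{t\le T}y_t^2=O_{\mathbb P}(1)$. The ratios $p_t/\pi_t^j(A_t\mid X_t)$ lie in $[1/2,2]$. Expanding the logarithms to second order therefore gives
\[
S^\pm_{T,1}-S^\pm_{T,j}=\sum_{t\le T}\frac{p_ty_t^2}2\Big(\frac1{\pi_t^1(A_t\mid X_t)}-\frac1{\pi_t^j(A_t\mid X_t)}\Big)+o_{\mathbb P}(1).
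\]
The $t$-th summand has conditional mean $\lambda^2(U_{t,1}-U_{t,j})/(2T)$ and absolute value at most $\lambda^2\zeta_t^2/T$. By the weak law for uniformly integrable martingale differences and the hypothesis, the sum is at most $o_{\mathbb P}(1)$. Thus $\min_iS^\pm_{T,i}\ge S^\pm_{T,1}-o_{\mathbb P}(1)$. Finally, \eqref{eq:path} gives $S^+_{T,1}+S^-_{T,1}\ge2\log q_1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:scale}}\label{app:scale}

Suppose that the stated guarantee holds. Put $\kappa^2=3L/T$, and let $X$ be uniform on $J$ strata. Define a law $P_i(\nu,c,h)$ as follows. In every stratum, $Y(0)=1/\kappa$ with probability $\nu\kappa^2$. In stratum $i$, $Y(1)=h/(\kappa\sqrt c)$ with probability $Jc\kappa^2$. All other outcomes are zero, and $c=h=0$ means that $Y(1)\equiv0$.

The target is $\kappa(\nu+h\sqrt c)$. Use the policy of Appendix~\ref{app:lower} with $w=(1-1/k,1/k)$ and $r=\sqrt{2/J}$. It gives
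\[
V_k\le\frac{(1+r)(\nu+h^2)}{1-1/k}+o(1).
\]
So, with probability at least $1-\alpha$ under this law, $\hat\theta_T/\kappa$ lies in the interval
\[
I(\nu,c,h)=\nu+h\sqrt c\pm(1+\delta)\sqrt{\nu+h^2},
\]
where $\delta>0$ can be made arbitrarily small by taking $\epsilon$ small and $J$ and $T$ large.

Now generate the data from $Q=P_i(2,0,0)$, which does not depend on $i$. Let $nT/3$ be the number of assignments to arm $0$, so that $n\in[0,3]$ is random. By Chebyshev's inequality for martingales, the number of nonzero outcomes is $2nL+O_{\mathbb P}(\sqrt L)$. Some stratum receives at most a fraction $1/J$ of the assignments to arm $1$. The largest over $i$ of the log likelihood ratios of $P_i(\nu,c,h)$ to $Q$ is therefore at least
\[
-L\big\{n\,d(\nu)+(3-n)c\big\}-o_{\mathbb P}(L),\qquad d(\nu)=\nu-2-2\log(\nu/2).
\]
The change of measure in Appendix~\ref{app:lower} shows that, outside an event of vanishing $Q$-probability,
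\begin{equation}\label{eq:forced}
n\,d(\nu)+(3-n)c\le0.9995\quad\Longrightarrow\quad\hat\theta_T/\kappa\in I(\nu,c,h).
\end{equation}

We apply \eqref{eq:forced} to five triples, using $d(0.9)<0.4971$, $d(3.8)<0.5163$, $d(3)<0.1891$ and $d(2)=0$. The last column is evaluated at $\delta=0$, and its inclusions persist for small $\delta$.
\[
\begin{array}{lll}
(\nu,c,h)&\text{premise of \eqref{eq:forced} holds if}&I(\nu,c,h)\text{ lies in}\\\hline
(0.9,\,0,\,0)&n\le2.01&(-\infty,\,1.849)\\
(3.8,\,0,\,0)&n\le1.92&(1.850,\,\infty)\\
(3,\,0.58,\,2)&n\ge1.92&(1.870,\,\infty)\\
(2,\,0,\,0)&\text{always}&(-\infty,\,3.5)\\
(2,\,1.005,\,1000)&n\ge2.01&(4,\,\infty)
\end{array}
\]
If $n\le1.92$, the first two rows are incompatible. If $1.92\le n\le2.01$, the first and third are. If $n\ge2.01$, the last two are. Every value of $n$ leads to a contradiction. \qed

\end{document}
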